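\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\mx}{\mathcal X}
\newcommand{\plxp}{\text{PL}_\mx\text{-TO}}
\newcommand{\bignorm}{\operatorname{Norm}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vb}{\vec\beta}

\title{A Short Proof of the MLE Error Bound for\\ Plackett-Luce Models with Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Plackett-Luce model with features is a standard model for learning from ranked top-$l$ preferences. Zhao, Liu, and Xia proved a finite-sample bound on the error of its maximum likelihood estimator (MLE). We give a shorter, self-contained proof. With $d$ features, a large error forces one of $2d$ fixed parameters to make the data at least $2d/\delta$ times as likely as the ground truth does. Because probabilities sum to one, such data have total probability at most $\delta$. The only model-specific calculation writes the Hessian as a sum of variances. We use no concentration inequality, and we never compute the gradient or its expectation. For $m$ alternatives, the resulting bound is smaller than the original by a factor of $4\sqrt{m-1}$.
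\end{abstract}

\section{Introduction}

Rankings and choices are a common source of data in machine learning, with uses ranging from demand estimation~\citep{McFadden73} to reward modeling from human feedback~\citep{Zhu23}. The Plackett-Luce model (PL)~\citep{Plackett75,Luce59} explains a ranking as a sequence of random choices. In PL with features, the weight of an alternative in these choices is determined by $d$ observed features and an unknown vector $\vb\in\mathbb R^d$.

\citet{Zhao22} studied this model when each of $n$ agents ranks only her top few of $m$ alternatives. Their main guarantee for learning (Theorem~4 in their paper) is a bound on the root-mean-square error (RMSE) of the MLE $\vb^*$. Under a rank condition on the features and a diversity assumption on the data, it states that with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\|\vb^*-\vb_0\|_2\le\frac{\sqrt{8(m-1)^2c^2d\ln(2d/\delta)}}{\lambda_{\min}\sqrt n}.
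\end{equation}
Here $\vb_0$ is the ground truth, $c$ is the range of the features, and $\lambda_{\min}$ is the least curvature of the average log likelihood at points between $\vb_0$ and $\vb^*$. Their proof establishes strict concavity by a sum-of-squares expansion, computes the gradient, shows that its summands are centered and bounded, and applies the inequality of \citet{Hoeffding63}. This leads to the question of the present paper. {\bf Can the RMSE bound be read off directly from the likelihood, without analyzing a sum of random variables?}

\medskip
\noindent{\bf Our Contributions.} We show that it can. Theorem~\ref{thm:main} gives \eqref{eq:old} with the right-hand side divided by $4\sqrt{m-1}$, and without the diversity assumption. The complete proof consists of Appendices~\ref{app:lem} and~\ref{app:main}, and it uses only elementary calculus. Table~\ref{tab:compare} lists the steps that are removed or replaced.

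The same variance formula yields in a few lines the identifiability and strict concavity theorems of \citet[Theorems~1 and~3]{Zhao22}; see Theorem~\ref{thm:id}. We also give a sample size above which the MLE exists with high probability (Corollary~\ref{coro:sample}). Neither result is needed for Theorem~\ref{thm:main}.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
step & \citet{Zhao22} & {\bf this work}\\
\midrule
positive curvature & rank lemma, sum of squares (Lem.~2, Thm.~3) & variance formula\\
role of $c$ & explicit gradient, termwise bounds & the same formula\\
mean of the gradient & computed choice by choice (Lem.~3) & not needed\\
diversity of the data & Assumption~1, case analysis (Lem.~1) & not needed\\
tail bound & Hoeffding's inequality, union bound & probabilities sum to one\\
gradient to error & mean value theorem & mean value theorem\\
\bottomrule
\end{tabular}
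\caption{Ingredients of the two proofs. Numbers in the middle column refer to \citet{Zhao22}.}
\label{tab:compare}
\end{table}

\medskip
\noindent{\bf Related Work and Discussions.} The closest work is \citet{Zhao22}, whose argument adapts that of \citet{Khetan16} for PL without features. Related error bounds are also proved by decomposing the gradient and invoking a concentration theorem. \citet{Hajek14} use an inequality for vector-valued martingales. \citet{Shah16} and, for PL with features, \citet{Zhu23} use tail bounds for quadratic forms. A martingale argument would also give our $\sqrt{m-1}$ dependence, so we claim a simpler proof rather than a new rate. \citet{Dong24} characterize identifiability and existence of the MLE for PL with both features and intercepts. \citet{Li26} obtain refined existence and error guarantees for pairwise comparisons by a fixed-point argument.

The ideas that we combine all have precedents. The variance formula is classical for logit models~\citep{McFadden73}, and the passage from gradient to error is the standard one, used also by \citet{Zhao22}. That a likelihood ratio is rarely large is the basis of the confidence sequences of \citet{Robbins70}; see \citet{Kirschner25} for a recent treatment. That an \emph{upper} bound on curvature makes the gradient concentrate is, for exponential families, the idea behind the usual proof of Hoeffding's lemma. For the gradient of a log density on $\mathbb R^d$, see \citet{Negrea22} and \citet[Theorem~1.2]{Altschuler24}. Our contribution is to apply this principle once, to the likelihood of the whole profile. Then the dependence between an agent's successive choices, the random lengths of the orders, and the randomness of the Hessian require no treatment. None of the cited results is used in our proofs.

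\section{Preliminaries}

We keep the setting of \citet{Zhao22}. There are $n\ge1$ agents and $m\ge2$ alternatives $a_1,\ldots,a_m$. Agent $j$ sees $a_i$ through a fixed, known feature vector $\vec x_{ji}\in\mathbb R^d$, where $d\ge 1$. These vectors are the columns of $\mx\in\mathbb R^{d\times mn}$, and $c$ is the largest entry of $\mx$ minus the smallest. The matrix $\bignorm(\mx)$ has columns $\vec x_{ji}-\vec x_{j1}$ for $1\le j\le n$ and $2\le i\le m$. We write $\vec e_1,\ldots,\vec e_d$ for the standard basis of $\mathbb R^d$.

\begin{dfn}[PL with features for top-$l$ orders, $\plxp$]
A parameter consists of $\vb\in\mathbb R^d$ and a distribution $\vec\phi$ on $\{1,\ldots,m-1\}$. Independently of the others, agent $j$ draws a length $l_j$ from $\vec\phi$ and then makes $l_j$ choices. At step $p$, she picks an index $i_{jp}$ from the set $S_{jp}\subseteq\{1,\ldots,m\}$ of indices she has not yet picked, choosing $i$ with probability proportional to $\exp(\vb\cdot\vec x_{ji})$. The picked alternatives form her top-$l_j$ order $O_j$. The data are the \emph{profile} $P=(O_1,\ldots,O_n)$.
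\end{dfn}

Leaving $\vec\phi$ implicit, the probability of a profile is
\begin{equation}\label{eq:prob}
\Pr(P|\vb)=e^{nL(\vb)}\prod_{j=1}^n\phi_{l_j},
\end{equation}
where
\begin{equation}\label{eq:L}
L(\vb)=\frac1n\sum_{j=1}^n\sum_{p=1}^{l_j}\Big(\vb\cdot\vec x_{ji_{jp}}-\ln\sum_{i\in S_{jp}}\exp(\vb\cdot\vec x_{ji})\Big).
\end{equation}
We write $H(\vb)$ for the Hessian of $L$ and $\lambda_1(\vb)$ for the least eigenvalue of $-H(\vb)$. An \emph{MLE} is a maximizer $\vb^*$ of $L$ over $\mathbb R^d$. Given an MLE and the ground truth $\vb_0$, we set
\[
\lambda_{\min}=\min_{0\le\sigma\le1}\lambda_1\big(\sigma\vb^*+(1-\sigma)\vb_0\big).
\]
All of $L$, $H$, $\lambda_1$, $\vb^*$, and $\lambda_{\min}$ depend on $P$.

The bound~\eqref{eq:old} presupposes that $\vb^*$ exists: it asserts that the profiles having an MLE that violates the inequality have total probability at most $\delta$. The next example shows that existence cannot be added to this assertion, even under the diversity assumption.

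\begin{ex}\label{ex:exist}
Assumption~1 of \citet{Zhao22} asks, for each feature, for two agents who compare the same pair of alternatives, one preferring the alternative with the larger value of the feature and the other preferring the one with the smaller value. Let $m=n=d=2$, $\vec x_{11}=(2,-1)$, $\vec x_{21}=(-1,2)$, and $\vec x_{12}=\vec x_{22}=\vec 0$, and let both agents report $a_1\succ a_2$. The assumption holds and $\bignorm(\mx)$ is invertible. The likelihood is always below $1$, but at $\vb=(s,s)$ it equals $(1+e^{-s})^{-2}$, which tends to $1$ as $s\to\infty$. So there is no MLE, contrary to Lemma~1 of that paper. Moreover, this profile has probability close to $1$ when $\vb_0=(s,s)$ with $s$ large.\hfill$\Box$
\end{ex}

\section{Curvature and Identifiability for Top-$l$ Orders}

The following lemma contains everything we need to know about the shape of $L$. Throughout, let
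\[
\kappa=(m-1)c^2/4.
\]

\begin{lem}\label{lem:curv}
For every profile $P$ and every $\vb\in\mathbb R^d$:
\begin{enumerate}
\item[(a)] each diagonal entry of $-H(\vb)$ is at most $\kappa$;
\item[(b)] if $\bignorm(\mx)$ has rank $d$, then $-H(\vb)$ is positive definite.
\end{enumerate}
\end{lem}

Both parts hold because the curvature in any direction is a sum of variances. See Appendix~\ref{app:lem} for the proof.

A model is \emph{identifiable} if distinct parameters give distinct distributions over profiles. Lemma~\ref{lem:curv} recovers the following characterization.

\begin{thm}[\citealp{Zhao22}, Theorems~1 and~3]\label{thm:id}
If $\bignorm(\mx)$ has rank $d$, then $\plxp$ is identifiable and $L$ is strictly concave for every profile. Otherwise, $\plxp$ is not identifiable and $L$ is strictly concave for no profile.
\end{thm}

The proof is in Appendix~\ref{app:id}. Mixtures of these models play no role in the RMSE bound, and we do not treat them.

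\section{MLE of $\plxp$ and Its Error Bound}

We now state the main theorem.

\begin{thm}\label{thm:main}
Suppose that $\bignorm(\mx)$ has rank $d$ and that $P$ is drawn from $\plxp$ with parameter $(\vb_0,\vec\phi)$. Let $0<\delta<1$. With probability at least $1-\delta$, any MLE $\vb^*$ satisfies $\lambda_{\min}>0$ and
\begin{equation}\label{eq:new}
\|\vb^*-\vb_0\|_2\le\frac{c}{\lambda_{\min}}\sqrt{\frac{(m-1)\,d\ln(2d/\delta)}{2n}}.
\end{equation}
\end{thm}

The right-hand side of \eqref{eq:old} is $4\sqrt{m-1}$ times that of \eqref{eq:new}, with the same $c$ and $\lambda_{\min}$. Hence Theorem~\ref{thm:main} implies Theorem~4 of \citet{Zhao22} for all $m$, $n$, $d$, and $\delta$.

The proof is in Appendix~\ref{app:main}, and its idea is as follows. If the MLE is far from $\vb_0$, then $L$ is steep at $\vb_0$ along some coordinate. By Lemma~\ref{lem:curv}(a), the slope persists for a fixed distance $t$, so one of the points $\vb_0\pm t\vec e_r$ gives the profile much more probability than $\vb_0$ does. Each of these $2d$ points has only one unit of probability to distribute, so such profiles must be rare under $\vb_0$.

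Since $\lambda_{\min}$ is random and the MLE may not exist, a sample complexity bound takes one more step. For $\epsilon>0$, let $\mu_\epsilon$ be the minimum of $\lambda_1(\vb)$ over all profiles and all $\vb$ with $\|\vb-\vb_0\|_2\le\epsilon$. This number depends on $\mx$ but not on the data.

\begin{coro}\label{coro:sample}
In the setting of Theorem~\ref{thm:main}, we have $\mu_\epsilon>0$. If
\[
n>\frac{2(m-1)c^2d\ln(2d/\delta)}{\mu_\epsilon^2\,\epsilon^2},
\]
then with probability at least $1-\delta$ the MLE exists, is unique, and lies within distance $\epsilon$ of $\vb_0$.
\end{coro}

The proof is in Appendix~\ref{app:sample}. In particular, for fixed $m$ and $d$, the MLE is consistent along any sequence of feature matrices for which $c$ stays bounded and $n\mu_1^2\to\infty$.

\section{Summary and Future Work}

We derived the RMSE bound for PL with features from one variance formula and a comparison of the ground truth with $2d$ fixed neighbors. The comparison uses nothing about PL beyond Lemma~\ref{lem:curv}(a). A natural next step is to determine which other random utility models with features satisfy an analogue of Lemma~\ref{lem:curv}, since the same proof would then apply to them.

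\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:curv}}\label{app:lem}

\begin{proof}
For positive weights $w_i$ and real numbers $y_i$,
\[
\frac{\partial^2}{\partial s^2}\ln\sum_i w_ie^{sy_i}\,\bigg|_{s=0}
=\frac{\sum_i w_iy_i^2}{\sum_i w_i}-\left(\frac{\sum_i w_iy_i}{\sum_i w_i}\right)^2,
\]
which is the variance of $y_i$ when $i$ is drawn with probability proportional to $w_i$. Applying this to each term of \eqref{eq:L} gives, for every $\vec u\in\mathbb R^d$,
\[
-\vec u^\top H(\vb)\,\vec u=\frac1n\sum_{j=1}^n\sum_{p=1}^{l_j}\Var_{i\in S_{jp}}(\vec u\cdot\vec x_{ji}),
\]
where the weights are $w_i=\exp(\vb\cdot\vec x_{ji})>0$.

(a) Take $\vec u=\vec e_r$. Each of the at most $n(m-1)$ variables stays within $c/2$ of a constant, so its variance is at most $c^2/4$.

(b) The sum is nonnegative. If it is zero, then the terms with $p=1$, for which $S_{j1}=\{1,\ldots,m\}$, give $\vec u\cdot\vec x_{ji}=\vec u\cdot\vec x_{j1}$ for all $i$ and $j$. Thus $\vec u^\top\bignorm(\mx)=\vec0$, and so $\vec u=\vec 0$.
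\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}\label{app:id}

\begin{proof}
Suppose the rank is $d$. Lemma~\ref{lem:curv}(b) gives strict concavity. Two parameters with the same distribution share $\vec\phi$, which is the distribution of $l_1$. If their $\vb$ parts differed, then by \eqref{eq:prob} and strict concavity their midpoint would give strictly more probability to every profile in the common support. These probabilities would sum to more than one.

Suppose the rank is less than $d$, and take $\vec u\ne\vec0$ with $\vec u^\top\bignorm(\mx)=\vec 0$. Adding a multiple of $\vec u$ to $\vb$ multiplies all weights of any one agent by a common factor. This changes neither $L$ nor the distribution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The rank condition implies $c>0$. So we may define $t>0$ by $e^{n\kappa t^2/2}=2d/\delta$, and we let $V=\{\pm t\vec e_1,\ldots,\pm t\vec e_d\}$. This set does not depend on the data. Write $\vec g=\nabla L(\vb_0)$, and call a profile \emph{bad} if $|g_r|>\kappa t$ for some $r$.

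\smallskip
\noindent{\bf Part I: bad profiles are rare.} By Taylor's theorem and Lemma~\ref{lem:curv}(a), every $\vec v\in V$ satisfies
\begin{equation}\label{eq:taylor}
L(\vb_0+\vec v)-L(\vb_0)\ge\vec g\cdot\vec v-\kappa t^2/2.
\end{equation}
If $P$ is bad, the right-hand side exceeds $\kappa t^2/2$ for some $\vec v\in V$. For this $\vec v$, \eqref{eq:prob} gives $\Pr(P|\vb_0+\vec v)\ge\frac{2d}{\delta}\Pr(P|\vb_0)$. Therefore
\begin{equation}\label{eq:count}
\sum_{P\text{ bad}}\Pr(P|\vb_0)\le\frac{\delta}{2d}\sum_{\vec v\in V}\ \sum_{\text{all }P}\Pr(P|\vb_0+\vec v)=\delta.
\end{equation}

\noindent{\bf Part II: all other profiles satisfy the bound.} Let $\vb^*$ be an MLE for a profile that is not bad, and let $\vec\Delta=\vb^*-\vb_0$. By Lemma~\ref{lem:curv}(b), the continuous function $\lambda_1$ is positive, so $\lambda_{\min}>0$. Since $\nabla L(\vb^*)=\vec0$, the mean value theorem for $\sigma\mapsto\vec\Delta\cdot\nabla L(\vb_0+\sigma\vec\Delta)$ gives a point $\vb'$ between $\vb_0$ and $\vb^*$ with
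\[
\lambda_{\min}\|\vec\Delta\|_2^2\le-\vec\Delta^\top H(\vb')\vec\Delta=\vec\Delta\cdot\vec g\le\|\vec\Delta\|_2\cdot\kappa t\sqrt d.
\]
As $\kappa t=c\sqrt{(m-1)\ln(2d/\delta)/(2n)}$, this proves \eqref{eq:new}.
\end{proof}

\noindent{\bf Remark.} With one more inequality, $\ln(2d/\delta)$ in \eqref{eq:new} improves to $\ln(2/\delta)$. Define $t$ by $e^{n\kappa t^2/2}=2/\delta$ instead, and call $P$ bad if $\|\vec g\|_2>\kappa t\sqrt d$. The function $s\mapsto\cosh\sqrt s$ is convex on $[0,\infty)$ because its power series has positive coefficients. So for a bad profile, \eqref{eq:taylor} and Jensen's inequality give
\[
\sum_{\vec v\in V}e^{nL(\vb_0+\vec v)-nL(\vb_0)}
\ge\delta\sum_{r=1}^d\cosh(ntg_r)
\ge\delta d\cosh\frac{nt\|\vec g\|_2}{\sqrt d}
\ge\frac{\delta d}{2}\,e^{n\kappa t^2}=\frac{2d}{\delta}.
\]
Hence \eqref{eq:count} still holds, and Part~II applies with the new value of $t$.

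\subsection{Proof of Corollary~\ref{coro:sample}}\label{app:sample}

\begin{proof}
There are finitely many profiles and the closed ball of radius $\epsilon$ around $\vb_0$ is compact, so $\mu_\epsilon>0$ by Lemma~\ref{lem:curv}(b). By Part~I of Appendix~\ref{app:main} and the condition on $n$, with probability at least $1-\delta$ we have $\|\vec g\|_2\le\kappa t\sqrt d<\mu_\epsilon\epsilon/2$. In that case, for every $\vb$ on the boundary of the ball, Taylor's theorem gives
\[
L(\vb)-L(\vb_0)\le\epsilon\|\vec g\|_2-\mu_\epsilon\epsilon^2/2<0.
\]
So the maximum of $L$ over the ball is attained in its interior. By strict concavity, this local maximizer is the unique global one.
\end{proof}

\end{document}
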